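# A Computer-Free Characterization of Small Elementary Trapping Sets of Variable-Regular LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi and Banihashemi showed by computer enumeration that the dominant $(a,b)$ elementary trapping sets (ETSs) of variable-regular low-density parity-check (LDPC) codes are layered supersets (LSSs) of short cycles. We prove this characterization by hand. Like them, we treat connected ETSs in which each variable node meets at least two satisfied checks. For every class in their tables (left degree $3\le d\le6$, girth $g=6,8$, $4\le a\le9$, and $b$ at most 8, 8, 9, 10 for the four degrees), we decide whether all members are LSSs of cycles and find the exact cycle length required. For $d\ge4$, the proof rests on one count of edges at the point where the growth of a cycle stops. For $d=3$, we also derive all multiplicities of non-isomorphic structures, correcting two printed entries. Multiplicities and separate absorbing-set entries are not rederived for $d=4$, or for $d=5,6$ with $g=6$.

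## I. Introduction

The error floor of an LDPC code is governed largely by small subgraphs of its Tanner graph, chiefly the elementary trapping sets. A search for them is far more useful when it is guaranteed to miss none.

Karimi and Banihashemi [1] obtained such a guarantee. They showed that, in the classes with small $a$ and $b$, every ETS can be grown from a short cycle one variable node at a time, and they gave the cycle length needed for each class. Their proof generates all structures with the program *nauty* and tests each one. Their tables account for more than 25,000 structures. Hashemi and Banihashemi [2] later added two expansions that reach the remaining structures, and their tables also come from a computer. Amirzade and Sadeghi [3] used Turán's theorem to prove that many classes are empty. We know of no earlier computer-free proof of the characterization itself.

Our starting point is that layered growth is two-neighbor bootstrap percolation. If the growth stops early, the graph splits into two parts with few edges between them. In most classes with $d\ge4$ this leaves too few edges in total. In the borderline classes it nearly determines the graph, and a better starting cycle can be read off. For $d=3$, we suppress the nodes of degree two, and most of the work reduces to eight small multigraphs.

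These tools have precedents. Counting missing edges across a stalled set is the method of Freund, Poloczek and Reichman [4], who also encounter two cliques joined by a matching; see also [5]. Those papers allow arbitrary starting sets, whereas we need short cycles. Lemma 4 is due to Takaoka and Ueno [6] (see [7, Sec. 3.2]), and we include its short proof. Counting graphs by suppressing degree-two nodes is classical [8]. The only graph-theoretic theorem we use without proof is Mantel's.

We prove the characterization for every class tabulated in [1], with the same cycle lengths. We also prove Theorems 1 (corrected), 2, 6 and 8 of [1] in full. Theorems 3, 4, 5 and 7 of [1] additionally count the structures within each class and list absorbing sets separately. We do not reprove those data, and the guarantee for an ETS class does not depend on them.

Section II fixes notation. Section III describes the structures with $d=3$, and Section IV studies the LSS property. Section V proves the characterization, and Section VI concludes.

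## II. Definitions and Notations

Consider a Tanner graph with left degree $d$ and girth at least $g\in\{6,8\}$. A set $\mathcal S$ of $a$ variable nodes is an $(a,b)$ *ETS* if each neighboring check has one or two neighbors in $\mathcal S$, and exactly $b$ checks have one. Its *normal graph* $H$ has node set $\mathcal S$ and one edge for each check with two neighbors in $\mathcal S$. A cycle of length $\ell$ in $H$ is a cycle of length $2\ell$ in the Tanner graph. Lengths below refer to $H$.

As in [1], we consider the family $\mathcal T$ of ETSs for which $H$ is connected with minimum degree at least 2. A *structure* of class $(a,b)$ is thus a connected simple graph, up to isomorphism, with $a$ nodes, degrees between 2 and $d$, and
$$e=(da-b)/2$$
edges. For $g=8$ it must be triangle-free. Note that $b=\sum_v(d-\deg v)$. We write $e(X)$ for the number of edges inside a node set $X$.

The set $\mathcal S$ is an *LSS* of a cycle $C$ if it can be reached from the node set of $C$ by adding one node at a time, always staying in $\mathcal T$. As in the tables of [1], $C$ may have chords and may already contain every node. Let $\lambda(H)$ be the least length of such a cycle, or $\infty$ if there is none. In [1] these cases are labeled $\mathrm{LSS}_{2\lambda}$ and NA. For a nonempty class, let $\Lambda$ be the maximum of $\lambda$ over its structures.

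Put
$$f(j)=\binom j2\quad(g=6),\qquad f(j)=\lfloor j^2/4\rfloor\quad(g=8).$$
*Mantel's theorem* states that a triangle-free graph on $j$ nodes has at most $\lfloor j^2/4\rfloor$ edges, with equality only for $K_{\lfloor j/2\rfloor,\lceil j/2\rceil}$. Hence $e(X)\le f(|X|)$ for both girths.

## III. Non-Isomorphic Structures of Left Degree Three

Let $d=3$. Then $H$ has $b$ nodes of degree 2 and an even number $n=a-b$ of nodes of degree 3. If $n=0$, then $H$ is a cycle. Otherwise, suppressing the degree-2 nodes gives a cubic multigraph on $n$ nodes, the *kernel*. The *weight* of a kernel edge is the number of nodes suppressed on it. Structures with a given kernel correspond to its weightings of total $b$, up to automorphism, that yield simple graphs.

A *digon* is a pair of parallel edges. To *insert* one in an edge, replace that edge by a three-edge path and double the middle edge. The two outer edges are *links*.

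**Proposition 1.** The bridgeless kernels with $n\le6$ are the following.

- $n=2$: the triple edge $\Theta$.
- $n=4$: $K_4$, and the ring $N_2$ of two digons.
- $n=6$: $K_{3,3}$; the prism; the ring $N_3$ of three digons; the graph $T$, which is $\Theta$ with digons inserted in two edges; and the graph $D$, which is $K_4$ with one digon inserted.

*Proof:* A simple cubic graph on six nodes is the complement of two triangles or of a hexagon. A non-simple bridgeless kernel with $n>2$ arises by inserting a digon in a bridgeless kernel on $n-2$ nodes. Up to symmetry, $\Theta$ and $K_4$ have one kind of edge and $N_2$ has two. ∎

In generating functions, $x$ marks weight. Unordered pairs of weights are counted by
$$P=\frac1{(1-x)(1-x^2)}=1+x+2x^2+2x^3+\cdots.$$

**Proposition 2.** For $a\le9$ and $n\le6$, structures with a bridge occur only in the following classes and numbers.

| | (6,4) | (7,5) | (8,6) | (9,7) | (7,3) | (8,4) | (9,5) | (8,2) | (9,3) |
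|---|---|---|---|---|---|---|---|---|---|
| $g=6$ | 1 | 2 | 4 | 6 | 1 | 5 | 16 | 2 | 10 |
| $g=8$ | 0 | 0 | 1 | 2 | 0 | 0 | 1 | 0 | 0 |

*Proof:* If the kernel has two or more bridges, then $H$ has three disjoint cycles. It is then the chain of three triangles, in class $(9,5)$.

Otherwise each side of the kernel's bridge is a bridgeless structure with a marked degree-2 node. Let $E_j$ count the sides containing $j$ kernel nodes, including the marked one. Marked cycles give $E_1=x^2/(1-x)$. Marked subdivisions of $\Theta$ give $E_3=P(P-1)=x+3x^2+6x^3+\cdots$. Also $E_5=1+4x+\cdots$. Indeed, $K_4$ has one weighting of total 1 and three of total 2, and $N_2$ has one of total 2. In each of the last four graphs, an automorphism exchanges the two degree-2 nodes.

Choosing an unordered pair of sides and a weight for the bridge gives

- for $n=2$: $x^4P/(1-x)=x^4+2x^5+4x^6+6x^7+\cdots$;
- for $n=4$: $E_1E_3/(1-x)=x^3+5x^4+15x^5+\cdots$;
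- for $n=6$: $\bigl(E_1E_5+(x^2+3x^3+\cdots)\bigr)/(1-x)=2x^2+10x^3+\cdots$, where the inner series counts unordered pairs from $E_3$.

For $g=8$, we have instead $E_1=x^3/(1-x)$ and $E_3=x^2+\cdots$, while $E_5$ has no constant term. The three series become $x^6+2x^7+\cdots$, $x^5+\cdots$ and $O(x^4)$. ∎

## IV. Barriers to the LSS Property

For a node set $X$, form $\langle X\rangle$ by repeatedly adding any node with at least two neighbors already present. We say that $X$ *generates* every subset of $\langle X\rangle$. A *barrier* is a nonempty set in which each node has at most one neighbor outside the set.

**Lemma 1.** For a cycle $C$ of $H$, the following are equivalent: $\mathcal S$ is an LSS of $C$; $C$ generates $H$; $C$ meets every barrier. If $H$ has a cut node or a bridge, then $\lambda=\infty$.

*Proof:* Each subset of $\mathcal S$ is an ETS whose normal graph is the corresponding induced subgraph of $H$. Adding a node to a subset in $\mathcal T$ keeps it in $\mathcal T$ exactly when the node has at least two neighbors there. This is the first equivalence.

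The complement of $\langle C\rangle$, if nonempty, is a barrier. Conversely, if a barrier misses $C$, none of its nodes can be the first of them to be added.

Finally, the components left by deleting a cut node are barriers, and a cycle meets only one of them. An end of a bridge is a cut node. ∎

**Lemma 2.**

(a) A graph on $k\ge3$ nodes with at most $k-3$ nonadjacent pairs is generated by any two nodes. In particular, it has a generating triangle.

(b) A complete bipartite graph with both sides of size at least 2 is generated by any two nodes on one side.

(c) A triangle-free graph on $j$ nodes with more than $(j-1)^2/4+1$ edges is bipartite.

*Proof:* (a) If growth stops at $j$ nodes, where $2\le j<k$, then at least $(j-1)(k-j)\ge k-2$ pairs are nonadjacent. Starting from an edge, the first node added completes a triangle.

(b) The other side is added first, and then the rest.

(c) This is a standard argument. A shortest odd cycle has length $\ell\ge5$ and no chord. Any other node has at most two neighbors on it, since three would give a shorter odd cycle. So there are at most $\ell+2(j-\ell)+(j-\ell)^2/4\le(j-1)^2/4+1$ edges. ∎

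The next lemma is the main tool. Suppose that a cycle $C$ fails to generate $H$. Put
$$A=\langle C\rangle,\qquad B=\mathcal S\setminus A,\qquad m=|A|,\qquad k=|B|.$$
Call the edges between $A$ and $B$ *cross edges*, and let $c$ be their number.

**Lemma 3.** We have $k\ge2$ and $k(d-k)\le b$. Moreover, the *slack* $s=f(m)+f(k)+k-e$ is a sum of three nonnegative terms:
$$s=\bigl(f(m)-e(A)\bigr)+\bigl(f(k)-e(B)\bigr)+(k-c).$$

*Proof:* Each node of $B$ has at most one cross edge, so its degree lies between 2 and $k$. This gives both inequalities and $c\le k$. Finally, $e=e(A)+e(B)+c$. ∎

**Proposition 3.** For any $d$ and any $a\ge4$, if $e>f(a-2)+3$, then every cycle generates $H$, and $\lambda=g/2$.

*Proof:* Suppose that some cycle fails. For $g=6$, Lemma 3 gives $e\le f(m)+f(k+1)$, where both arguments are at least 3. For $g=8$, it gives $e\le f(m)+f(k+2)-1$, where both are at least 4. Since $f$ is convex and $m+k=a$, either bound is at most $f(a-2)+3$, a contradiction.

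It remains to find a cycle of length $g/2$. For $g=6$, use Mantel's theorem and $\binom{a-2}2+3\ge\lfloor a^2/4\rfloor$. For $g=8$, suppose that a shortest cycle has length at least 5. No other node has two neighbors on it, yet it generates $H$. So it is all of $H$, and $e=a\le f(a-2)+3$, a contradiction. ∎

*Example 1:* Let $d=6$, $g=6$, $a=8$ and $b\le10$. Then $e\ge19>\binom62+3$. This one inequality settles all 447 structures listed for these classes in [1].

**Lemma 4** ([6])**.** For $d=3$, a cycle $C$ generates $H$ if and only if every component of $H-C$ is a tree containing at most one node of degree 2 in $H$.

*Proof:* A cycle is a barrier, and so is a path between two degree-2 nodes. Conversely, a barrier has no isolated node. If it has no cycle, it contains a path between two of its leaves, and these have degree 2 in $H$. Now apply Lemma 1. ∎

## V. Characterization of the ETS Classes

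### A. $d=3$, $g=6,8$

**Theorem 1.** For $d=3$ and $4\le a\le9$, Table I lists all nonempty classes. An entry $\ell{:}N$ means that exactly $N$ structures have $\lambda=\ell$.

**Table I.** Multiplicities for $d=3$.

| $(a,b)$ | $g=6$ | $g=8$ |
|---|---|---|
| $(a,a)$ | $a$:1 | $a$:1 |
| (4,2) | 3:1 | none |
| (5,3) | 4:2 | 4:1 |
| (6,4) | 5:2, 6:1, ∞:1 | 5:1, 6:1 |
| (7,5) | 6:3, 7:1, ∞:2 | 6:2, 7:1 |
| (8,6) | 7:3, 8:2, ∞:5 | 7:2, 8:2, ∞:2 |
| (9,7) | 8:4, 9:2, ∞:7 | 8:3, 9:2, ∞:3 |
| (4,0) | 3:1 | none |
| (5,1) | 3:1 | none |
| (6,2) | 4:3, 5:1 | 4:1 |
| (7,3) | 5:6, 6:3, ∞:1 | 5:2, 6:1 |
| (8,4) | 6:12, 7:6, 8:2, ∞:5 | 6:6, 7:2, 8:2 |
| (9,5) | 7:19, 8:13, 9:3, ∞:17 | 7:10, 8:7, 9:3, ∞:1 |
| (6,0) | 4:2 | 4:1 |
| (7,1) | 4:3, 5:1 | 4:1 |
| (8,2) | 5:9, 6:7, 7:1, ∞:2 | 5:3, 6:2 |
| (9,3) | 6:31, 7:18, 8:4, ∞:10 | 6:13, 7:4 |
| (8,0) | 5:3, 6:2 | 5:1, 6:1 |
| (9,1) | 5:9, 6:7, 7:2, ∞:1 | 5:3, 6:1 |

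*Proof:* The case $n=0$ is immediate. For $2\le n\le6$, the structures with a bridge have $\lambda=\infty$ and are counted in Proposition 2. We add to these the contributions of the eight kernels of Proposition 1.

Given a cycle $C$ in a kernel $K$, group the other edges into *pieces*. Each chord is a piece, and the edges meeting any one component of $K-C$ form a piece. By Lemma 4, $C$ generates $H$ exactly when $K-C$ is a forest and every piece has weight at most 1. Let $\sigma=a-\lambda$ be the largest number of nodes of $H$ that a generating cycle omits. Call a digon *light* if one of its edges has weight exactly 1.

*Kernel $\Theta$ ($2\le b\le7$).* Let the weights be $p\le q\le r$, where $q\ge1$. A cycle omits one edge. So $\sigma=1$ for the $\lceil b/2\rceil$ triples containing a 1, and $\sigma=0$ for the $\lfloor b/2\rfloor-1$ triples with $p=0$ and $q\ge2$. The triples $(2,2,2)$ and $(2,2,3)$ have $\lambda=\infty$. Only $(0,1,b-1)$ has a triangle.

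*Kernel $K_4$ ($b\le5$).* A cycle omits either a node with its three edges, or two disjoint chords. Thus $\sigma=2$ if the edges at some node have total weight 1, or if two disjoint edges have weights $1,1$. Failing that, $\sigma=1$ if the edges at some node have total weight 0, or if two disjoint edges have weights $1,0$. We sort the weightings by their set of edges of positive weight. Each string of digits is one weighting, and an asterisk marks the triangle-free rows.

| Edges of positive weight | $\sigma=2$ | $\sigma=1$ | $\sigma=0$ |
|---|---|---|---|
| at most one edge | 1 | 0, 2, 3, 4, 5 | |
| two adjacent edges | 11, 21, 31, 41 | 22, 32 | |
| three-edge star | 111, 211, 311, 221 | | |
| two disjoint edges\* | 11, 21, 31, 41 | | 22, 32 |
| triangle\* | | 111, 211, 311, 221 | |
| three-edge path\* | 111, 211, 121, 311, 131, 221 | 212 | |
| 4-cycle\* | 1111, 2111 | | |
| triangle with pendant edge\* (pendant first, its opposite last) | 1111, 1211, 1112 | 2111 | |
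| five edges\* | 11111 | | |

*Kernel $N_2$ ($b\le5$).* A generating cycle runs around the ring and omits one edge of each digon. The weighting with digons $(0,1)$ and $(2,2)$ has $\lambda=\infty$. For all others, $\sigma$ is the number of light digons.

A weighting is an unordered pair of digons together with an unordered pair of link weights. Light digons are counted by $x/(1-x)$, and digons $(0,j)$ with $j\ge2$ by $x^2/(1-x)$. Up to degree 5, the series for $\sigma=2,1,0$ are therefore
$$x^2P^2=x^2+2x^3+5x^4+8x^5,\qquad \frac{x^3P}{(1-x)^2}=x^3+3x^4+7x^5,\qquad x^4P^2=x^4+2x^5.$$
For $g=8$ the digon $(0,1)$ is forbidden, which multiplies each series by $x^\sigma$.

For the five remaining kernels, $b\le3$.

*Kernels $N_3$ and $T$.* A generating cycle passes through every digon. The only weighting of $N_3$ has $b=3$ and $\sigma=3$. The lightest weighting of $T$ has $b=2$ and $\sigma=2$. A third unit gives $\sigma=3$ on the edge left from $\Theta$, and $\sigma=2$ on a link. On a digon it gives $\sigma=2$ or $1$, according as that digon becomes $(1,1)$ or $(0,2)$. All these graphs have triangles.

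*Kernel $D$.* Insert the digon in the edge 12 of $K_4$, with links $h$ at node 1 and $h'$ at node 2. A generating cycle meets both the digon and the triangle 134, so it uses both links. Within $K_4$ it omits node 3, node 4, the chords $\{13,24\}$, or the chords $\{14,23\}$. We write weightings as monomials in the edges. Those outside the digon contribute to $\sigma$ as follows:

- 2 for $(13),\ (34),\ h(13),\ h(23),\ h(34),\ (13)(14),\ (13)(24),\ (13)(34)$;
- 1 for the zero weighting and for $h,\ h^2,\ hh',\ (13)^2,\ (13)(23)$;
- 0 for $(34)^2$.

A light digon contributes one more. With $t$ marking $\sigma$, the count is
$$\bigl[tx+(t+1)(x^2+x^3)\bigr]\bigl[t+(2t^2+t)x+(6t^2+4t+1)x^2\bigr],$$
which up to degree 3 equals $t^2x+(2t^3+2t^2+t)x^2+(8t^3+8t^2+3t)x^3$. The triangle-free weightings put two units on the digon and one on 34, giving $(t^3+t^2)x^3$.

*Kernel $K_{3,3}$.* View the weights as a $3\times3$ matrix. A 4-cycle omits two nodes and leaves one piece, the union of a row and a column. A 6-cycle leaves three chords. So $\sigma=2$ for the zero weighting and for a single edge of weight 2 or 3. The other weightings are:

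- one edge of weight 1;
- two edges, adjacent or disjoint, with weights 11 or 21;
- the four three-edge subgraphs (star, path, two-edge path plus an edge, matching).

Each has a row and a column whose union has weight 1, so $\sigma=3$. All weightings of $K_{3,3}$ are triangle-free.

*The prism.* Let $Z_1,Z_2,Z_3$ be the rungs, and let $X_i,Y_i$ be the edges of the two triangles that do not touch $Z_i$. A generating cycle meets both triangles, so it avoids exactly one rung $Z_i$. With $\{i,j,l\}=\{1,2,3\}$, the pieces are:

- for a 4-cycle, $\{Z_i,X_j,X_l,Y_j,Y_l\}$;
- for a 5-cycle, $\{Z_i,X_j,X_l\}$ and $\{Y_i\}$, or the same with $X$ and $Y$ exchanged;
- for a 6-cycle, $\{Z_i\}$, $\{X_i\}$ and $\{Y_i\}$.

Up to permuting the indices and exchanging $X$ with $Y$, this gives the following values.

| $b$ | $\sigma=3$ | $\sigma=2$ |
|---|---|---|
| 0 | | zero weighting |
| 1 | $Z_1$, $X_1$ | |
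| 2 | $Z_1Z_2$, $Z_1X_1$, $Z_1X_2$, $X_1X_2$, $X_1Y_2$ | $Z_1^2$, $X_1^2$, $X_1Y_1$ |
| 3 | $Z_1^2Z_2$, $Z_1^2X_1$, $Z_1^2X_2$, $Z_1X_1^2$, $X_1^2X_2$, $X_1^2Y_2$, $Z_1Z_2Z_3$, $Z_1Z_2X_1$, $Z_1X_1X_2$, $Z_1X_2X_3$, $Z_1X_1Y_1$, $Z_1X_1Y_2$, $Z_1X_2Y_3$, $X_1X_2Y_1$, $X_1X_2Y_3$ | $Z_1^3$, $X_1^3$, $Z_1X_2^2$, $X_1^2Y_1$, $Z_1Z_2X_3$, $Z_1X_2Y_2$, $X_1X_2X_3$ |

A 4-cycle of the kernel attains each value, except for $X_1X_2Y_3$ and $X_1X_2X_3$, where a 5-cycle does. The triangle-free weightings are those containing both an $X$ and a $Y$.

Adding these counts gives all rows with $n\le6$. For $n=8$ we use one observation. Suppose that a generating cycle of length $\ell<a$ contains all degree-2 nodes. The remaining forest sends at least $a-\ell+2$ edges to the cycle, which can receive at most $\ell$. Hence
$$\ell\ge a/2+1.\tag{1}$$

*Class $(8,0)$.* By (1), $\lambda\ge5$. By Lemma 4, every 6-cycle generates $H$. A *diamond* is $K_4$ minus an edge.

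- If $H$ contains a diamond, the other four nodes span five edges and form another. A generating cycle meets both, so $\lambda=6$.
- If $H$ has a triangle but no diamond, contracting the triangle gives $K_{3,3}$ or the prism. This yields two graphs. A 4-cycle through the contracted node lifts to a 5-cycle that leaves a forest, so $\lambda=5$.
- If $H$ is bipartite, it is $K_{4,4}$ minus a perfect matching. This is the cube, and $\lambda=6$.
- Otherwise a shortest odd cycle has length 5, since a chordless 7-cycle would send seven edges to one node. The other three nodes span two edges and form a path. It can be attached without triangles in only one way, and $\lambda=5$.

*Class $(9,1)$.* Delete the degree-2 node $v$. The remaining graph $H'$ is connected, since otherwise it would have two components of at least five nodes each. Conversely, we can join a new node to the two degree-2 nodes of any $(8,2)$ structure. For $g=6$, this is a bijection between the two classes.

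A cycle avoiding $v$ generates $H$ exactly when it generates $H'$. A generating cycle through $v$ has length at least 6, by (1). So the sixteen structures with $\lambda(H')\le6$ keep their values. Three structures remain.

- If $H'$ is $D$ with digon $(0,2)$, a generating cycle of $H$ meets the triangle 134 and the triangle through $v$. This requires seven nodes, so $\lambda(H)=\lambda(H')=7$.
- If $H'$ is two diamonds joined by a bridge, a generating cycle needs $v$ and three nodes of each diamond. These suffice, so $\lambda=7$.
- If $H'$ is a triangle joined by a bridge to a subdivided $K_4$, the bridge survives in $H$, so $\lambda=\infty$.

For $g=8$, the graph $H'$ must be triangle-free with nonadjacent degree-2 nodes. Of the five triangle-free candidates, this excludes only $K_{3,3}$ with an edge of weight 2. ∎

*Remark 1:* Table I differs from the arXiv version of [1] in two places, both for $g=6$. In class $(9,3)$, that version prints 14 for our 4. In class $(8,6)$, it has seven NA structures, but two of the seven are 8-cycles with a chord. Our values are consistent with [2, Table I], so we claim no novelty for them. Paper [2] also cites a published correction to [1], which we have not seen.

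### B. $d=4,5,6$, $g=6$

**Theorem 2.** Let $g=6$, $d\in\{4,5,6\}$, $4\le a\le9$ and $b\le d+4$. Every nonempty class has $\Lambda=3$, except for those in Table II.

**Table II.** Classes $(a,b)$ with $\Lambda>3$.

| $d$ | $\Lambda=4$ | $\Lambda=5$ | $\Lambda=\infty$ |
|---|---|---|---|
| 4 | (4,8), (6,6), (8,0), (8,2), (9,0) | (7,4), (9,2) | (5,8), (6,8), (7,6), (7,8), (8,4), (8,6), (8,8), (9,4), (9,6), (9,8) |
| 5 | (7,9), (9,5) | (8,6) | (8,8), (9,7), (9,9) |
| 6 | | (9,8) | (9,10) |

*Proof:* We first prove the upper bounds. Let $L<\infty$ be the claimed value for the class of $H$. The class $(4,8)$ with $d=4$ consists of the 4-cycle. Proposition 3 settles all other classes except those in the table below.

For these, let $A$ be a largest set $\langle C\rangle$ over all cycles $C$ of length at most $L$, and suppose that $A\ne\mathcal S$. When $L=3$ we have $e>a^2/4$, so a triangle exists. When $L\ge4$, the average degree $\delta$ satisfies $\delta(\delta-1)>a-1$. Then $\sum_v\binom{\deg v}2>\binom a2$, so a 4-cycle exists and $m\ge4$. The conditions $k\ge2$, $k(d-k)\le b$ and $s\ge0$ leave only the following possibilities.

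| $d$ | $(a,b)$ | $e$ | $L$ | $(m,k;s)$ |
|---|---|---|---|---|
| 4 | (6,6) | 9 | 4 | (4,2;0) |
| 4 | (7,2) | 13 | 3 | (3,4;0) |
| 4 | (7,4) | 12 | 5 | (4,3;0), (5,2;1) |
| 5 | (7,9) | 13 | 4 | (5,2;0) |
| 5 | (8,4) | 18 | 3 | (3,5;0) |
| 5 | (8,6) | 17 | 5 | (6,2;1) |
| 5 | (9,1) | 22 | 3 | (3,6;2) |
| 5 | (9,3) | 21 | 3 | (3,6;3), (4,5;0) |
| 5 | (9,5) | 20 | 4 | (4,5;1), (5,4;0) |
| 6 | (9,6) | 24 | 3 | (3,6;0) |
| 6 | (9,8) | 23 | 5 | (7,2;1) |
| 4 | (8,0), (8,2) | 16, 15 | 4, 4 | $m=k=4$, $s\le1$ |
| 4 | (9,0), (9,2) | 18, 17 | 4, 5 | $\{m,k\}=\{4,5\}$ |

Each possibility falls under one of five cases. In each, Lemma 2(a) shows that some cycle of length at most $L$ generates more than $m$ nodes, a contradiction.

*Case 1: $m<k$ and $s\le k-3$.* A triangle in $B$ generates $B$.

*Case 2: $m=d$ and $s=0$.* Both parts are cliques. By the degree bound, the $k$ cross edges are disjoint. Two of them lie on a 4-cycle, which generates both parts.

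*Case 3: $(m,k;s)=(d+1,2;1)$.* Both nodes of $B$ have degree 2, so $A$ is $K_{d+1}$ minus an edge. By the degree bound, the cross edges end at the two ends of the missing edge. They lie on a 5-cycle, which generates $H$.

*Case 4: $d=4$ and $a=8$.* There are at least three cross edges, and at most one edge is missing inside the two parts together. If two cross edges share an end, they lie on a cycle of length at most 4. If all are disjoint, some two lie on a 4-cycle. Either cycle generates $B$ and a node of $A$.

*Case 5: $d=4$ and $a=9$.* Let $Q$ be the part with four nodes and $R$ the other. Since $2e(Q)\ge16-b-c\ge9$, the part $Q$ is $K_4$ or a diamond. A cycle through two disjoint cross edges therefore generates at least six nodes. It suffices to find one of length at most $L$.

If $b=0$, then $2e(Q)\ge11$. So $Q=K_4$, with one cross edge at each node, and $R$ is $K_5$ minus two edges. The ends of the missing edges all carry cross edges, and two of these ends are adjacent. This gives a 4-cycle.

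Let $b=2$. Since $e(Q)+c\le10$, we have $e(R)\ge7$, so $R$ has diameter at most 2. Since $2e(R)\le20-c$, we also have $c\ge2(7-e(Q))$. A node of $Q$ carries at most $7-e(Q)$ cross edges, so the set $Q_0$ of their ends in $Q$ has at least two nodes. The cross edges do not all share one end in $R$, since that would give $e\le6+6+4$.

If $Q_0$ is connected, it follows that two disjoint cross edges have adjacent ends in $Q$. They lie on a cycle of length at most 5. Otherwise $Q$ is a diamond, and $Q_0$ is its nonadjacent pair $\{p,q\}$, each carrying two cross edges. Then $Q=A$, the four ends in $R$ are distinct, and $e(R)=8$. Only two edges are missing in $R$, so some neighbor of $p$ in $R$ is adjacent to some neighbor of $q$ in $R$. This gives a 5-cycle.

For the lower bounds we give one structure in each class. An *ear* is a three-edge path whose two inner nodes have degree 2. These two nodes form a barrier.

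- *Value 4.* For $d=4$, take the 4-cycle, $K_{3,3}$, $K_{4,4}$, $K_{4,4}$ minus an edge, and $K_3\square K_3$, whose triangles do not grow. For $d=5$, take $K_5$ with an added ear, and $K_{4,5}$.
- *Value 5.* For $(7,4)$, $(8,6)$ and $(9,8)$, replace an edge of $K_{d+1}$ by an ear. For $(9,2)$, join $K_4$ to $K_5-uv$ by disjoint edges ending at $u$ and $v$. Both parts are barriers.
- *Value $\infty$.* Join one node of a triangle to $j$ nodes of least degree in a disjoint graph $F$, creating a cut node. Write $F^-$ for $F$ minus an edge. For $d=4$, take $j=2$ and $F=K_2,K_3,K_4,K_5^-,K_{2,2,2}^-$. For $d=5$, take $(F,j)=(K_5,3)$ and $(K_6^-,2)$. For $d=6$, take $(K_6,4)$. These give the least listed $b$ for each $a$. Deleting one edge or two disjoint edges of $F$ gives the rest. ∎

### C. $d=4,5,6$, $g=8$

**Theorem 3.** Let $g=8$, $d\in\{4,5,6\}$, $4\le a\le9$ and $b\le d+4$. Every nonempty class has $\Lambda=4$, with three exceptions for $d=4$: the class $(9,6)$ has $\Lambda=5$, and the classes $(8,8)$ and $(9,8)$ have $\Lambda=6$.

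*Proof:* Proposition 3 covers everything except the 4-cycle and the three named classes. In those classes the average degree is at least 3, so $\sum_v\binom{\deg v}2\ge3a>\binom a2-e$. Adjacent nodes have no common neighbor. Hence some nonadjacent pair has two, and a 4-cycle exists.

Define $L$ and $A$ as before, and suppose that $A\ne\mathcal S$. Lemma 3 leaves these possibilities.

| $(a,b)$ | $e$ | $L$ | $(m,k;s)$ |
|---|---|---|---|
| (8,8) | 12 | 6 | (4,4;0), (6,2;0) |
| (9,6) | 15 | 5 | (4,5;0), (7,2;0) |
| (9,8) | 14 | 6 | (4,5;1), (5,4;0), (6,3;0), (7,2;1) |

If $k=5$ and $e(B)=6$, then $B=K_{2,3}$ is generated by a 4-cycle, contrary to $m=4$. In all other cases every node of $B$ has a cross edge. Choose an edge $vw$ in $B$, and let $v',w'\in A$ be the neighbors of its ends. They are distinct because $H$ has no triangle. We close the path $v'vww'$ into a cycle of length at most $L$ that generates $A\cup\{v,w\}$, contrary to the choice of $A$.

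If $m\le6$, then $L=6$, and $A$ is $K_{2,2}$, $K_{2,3}$ or $K_{3,3}$. Join $v'$ to $w'$ by a path of length 2 or 3 in $A$, and apply Lemma 2(b).

If $m=7$, then $e(A)\ge11$. By Lemma 2(c), $A$ is $K_{3,4}$ with at most one edge missing, and an edge is missing only when $L=6$. Let the sides be $\{u_1,u_2,u_3\}$ and $W$, with any missing edge at $u_1$. The nodes $u_2,u_3$ already have degree 4 in $A$. If $v',w'\in W$, use the path $v'u_2w'$. Otherwise we may assume that $v'=u_1$, so $L=6$. Use the path $u_1yu_2w'$, where $y\ne w'$ is a neighbor of $u_1$ in $W$. Either cycle contains two nodes of $W$, so it generates $u_2$ and $u_3$, then $W$, and then $u_1$.

The bounds are attained by the cube in class $(8,8)$, by $K_{3,4}$ with an ear added between two degree-3 nodes in class $(9,6)$, and by $K_{3,4}$ with an edge replaced by an ear in class $(9,8)$. ∎

*Remark 2:* A class is empty if $e$ is not an integer or exceeds $f(a)$; compare [3]. For $d=6$ and $g=8$, this excludes every class with $a\le9$ and $b\le10$, which is Theorem 8 of [1]. It also accounts for every empty class tabulated there with $d\ge4$, except $(9,0)$ with $d=4$ and $g=8$. By Lemma 2(c), a structure in that class would be a regular bipartite graph of odd order, which is impossible.

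*Remark 3:* For $d=5$ and $g=8$ in the range of Theorem 3, Lemma 2(c) and the degree bound leave only $K_{4,4}$ and the graphs obtained from $K_{4,5}$ by deleting zero, one or two edges. The latter number 1, 1 and 3. All are absorbing, meaning here that their minimum degree is at least 3, except when two edges are deleted at a degree-4 node. With Theorem 3, this proves Theorem 6 of [1].

## VI. Conclusion

For each ETS class tabulated in [1], we determined without a computer whether all its members grow from cycles, and how long those cycles must be. When $\Lambda$ is finite, adding one variable node at a time to the Tanner cycles of length at most $2\Lambda$ finds every member of the class in $\mathcal T$. Proposition 3 extends this guarantee beyond the tables. For every left degree and every $a\ge4$, the cycles of length $g\in\{6,8\}$ suffice whenever $b<da-2f(a-2)-6$.
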